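# The Exact Trade-off for the Covering Path Problem on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering path problem on a grid (CPPG) asks for a path through a set of grid vertices, called stops, such that every point of the grid is within a given distance of a stop. Zeng, Chopra and Smilowitz reduce it to a continuous and a discrete variant. On large grids they approximate a linear combination of path length and stop count within factors 3/2, 7/6 or 9/8 in the first variant, depending on the radius, and 11/10 in the second. We close these gaps. For every radius we determine the Pareto frontier of both variants up to boundary terms, and we give explicit paths that come within a factor $1+\varepsilon$ of any feasible solution in both objectives. Neither the earlier lower bounds nor the earlier constructions are tight in general. A staircase path adds one point to the constructions in each variant, and a discharging argument shows that nothing more can be gained.

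**Keywords:** covering path problem; grid optimization; Pareto frontier; discharging

## 1. Introduction

A school bus must stop within walking distance of every student, and it loses time both by driving and by stopping. Closely spaced stops let the bus serve a wide corridor, which shortens the route. Widely spaced stops are fewer, but the corridor is narrower. Zeng, Chopra and Smilowitz [9] model this trade-off on a rectangular street grid.

Let $m\ge n\ge1$ be integers, let $D=[0,n]\times[0,m]$, and let $D_{int}=D\cap\mathbb Z^2$. Distances are measured in the $l_1$ norm.

**Definition 1 (Covering path).** A covering path of a region $\mathcal R$ with radius $k$ is a sequence of distinct stops $F_1,\dots,F_T\in D_{int}$ such that each point of $\mathcal R$ is within distance $k$ of a stop. Its $i$th *step* has length $d_i=\|F_{i+1}-F_i\|_1$. Its *path length* is $L=\sum_i d_i$ and its *stop count* is $T$.

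In the CPPG, $\mathcal R$ is the union of the grid edges in $D$ and the radius is a real number $\rho\ge1$. By [9, Propositions 1–3], its covering paths are exactly those of one of the following two problems, with integer radius $k=\lfloor\rho\rfloor$.

**C-CPPG (Continuous CPPG).** Cover $\mathcal R=D$. This is the case $\rho-k<1/2$.

**D-CPPG (Discrete CPPG).** Cover $\mathcal R=D_{int}$. This is the case $\rho-k\ge1/2$.

For each variant, [9] places the frontier of feasible pairs $(L,T)$ between two polylines. The lower one has a turning point for every integer stop spacing, while the upper one omits most odd spacings. We show that, up to boundary terms, the true frontier is the upper polyline with one point added. That point has average spacing $k$ in the C-CPPG and $k+\frac12$ in the D-CPPG.

As a result we obtain a $(1+\varepsilon)$-approximation whenever $n\ge c_0k/\varepsilon$, where $c_0$ is an absolute constant. We also find the leading term of the minimum path length in the C-CPPG, which [9] leaves open. All constants in $O(\cdot)$ are absolute, and in particular independent of $k$.

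Section 2 reviews related work and Section 3 sets up a counting identity. Sections 4 and 5 treat the C-CPPG and the D-CPPG, and Section 6 concludes. The Appendix proves the discrete lower bound.

## 2. Literature Review

### 2.1 Covering tour and path problems

Covering tours on general graphs have mainly been studied by integer programming and heuristics [3, 7]. Carlsson and Jia [2] analyze a continuous model that combines facility costs with the cost of a connecting network.

The closest work is [9]. For the objective $\alpha L+\beta T$ in the C-CPPG with $n\ge100k^2/\varepsilon$, its Theorem 6 gives the ratios $\frac32+\varepsilon$, $\frac76+\varepsilon$ and $\frac98+\varepsilon$ for $k=1$, $k=2$ and $k\ge3$. Its Theorem 9 gives $\frac{11}{10}+O(\varepsilon)$ for the D-CPPG on large grids. For general weights it reaches $1+\varepsilon$ in the relaxation where stops may lie anywhere in $D$. That relaxation is extended to non-rectangular regions in [10], and it gives the dense limit in Fan's study of random demand [4]. Neither paper narrows the gaps for integer stops.

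We take three things from [9]: the form of the trade-off constraint, the count of what one step newly covers, and the up-and-down and zigzag paths together with the idea of mixing two of them. The bounds in [9] use only the overlap between consecutive stops. Our contribution is a sharp estimate of the further overlap that odd steps force, and the staircase paths that avoid it.

### 2.2 Optimization on grid graphs

Arkin, Fekete and Mitchell [1] join parallel strips into a milling tour by adding a boundary tour and a matching. We use this device in Proposition 2. Fekete, Mitchell and Schmidt [6] study lawn mowing with a cost per scan, and give a guillotine approximation scheme for a fixed ratio of scan cost to travel cost. Such a scheme does not give a formula for the frontier. The tiling of $\mathbb Z^2$ by $l_1$ balls that underlies the zigzag path is the perfect Lee code of Golomb and Welch [8], which is also used for distance domination in grids [5].

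## 3. Characterizing Coverage Along a Path

### 3.1 Trade-off functions

Put $K=2k+1$. For integers $d\ge0$ define

$$
f_C(d)=d\Big(2k-\frac d2\Big)\quad(d\le 2k),\qquad
f_D(d)=d\Big(K-\frac d2\Big)+\frac12\mathbf 1_{d\text{ odd}}\quad(d\le K).
$$

Extend both functions linearly between integers, and as constants beyond these ranges. They are the concave lower-bound functions of [9].

**Definition 2 (Exact trade-off functions).** Let

$$
\mathcal B_C=\{2,4,\dots,2k\}\cup\{k\},\qquad
\mathcal B_D=\{2,4,\dots,2k\}\cup\{1,\;k+\tfrac12,\;K\}.
$$

The function $g_C$ agrees with $f_C$ on $\{0\}\cup\mathcal B_C$, is linear between consecutive points of this set, and is constant after the last one. The function $g_D$ is obtained from $f_D$ and $\mathcal B_D$ in the same way.

We omit subscripts when a statement applies to both variants. The function $g$ is concave and nondecreasing, and

$$
k\le g(d)/d\le K\qquad\text{for }0<d\le\max\mathcal B. \tag{1}
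$$

### 3.2 Rotated coordinates

For the lower bounds we work in the infinite grid, with coordinates $(u,v)=(x+y,x-y)$. Integer pairs with even sum are vertices, and those with odd sum are centers of faces. Pairs of half-integers are edge midpoints.

A stop covers an axis-parallel square of side $2k$ whose corners are vertices. A step with displacement $(a,b)$ has $a\equiv b\pmod 2$. Its length is $d=\max(|a|,|b|)$, and we call $h=\min(|a|,|b|)$ its *width*. The step is *straight* if $h=d$, that is, if it follows one grid line.

**Lemma 1.** Consider a step of length $d$ and width $h$.

(a) A stop covers $4k^2$ edge midpoints. The second stop of the step covers $2f_C(d)-(2k-d)_+(d-h)$ midpoints that the first does not.

(b) A stop covers $2k^2+2k+1$ vertices. The second stop covers $f_D(d)-\frac12(K-d)_+(d-h)$ vertices that the first does not.

*Proof of Lemma 1.* The midpoints in a square form a $2k\times2k$ array. The two squares share $(2k-d)(2k-h)$ of them if $d<2k$, and none otherwise.

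The integer pairs in a square form a $K\times K$ array. If $d<K$, the shared pairs form a $(K-d)\times(K-h)$ array with a vertex at one corner, so they include $\lceil(K-d)(K-h)/2\rceil$ vertices. If $d\ge K$, none are shared. Subtraction gives both formulas. ∎

### 3.3 A counting identity

An *element* is an edge midpoint in the C-CPPG and a vertex in the D-CPPG. Let $\Omega$ be the set of elements in $D$. Let $B_i$ be the set of all elements covered by $F_i$, and put $\nu_i=|B_{i+1}\setminus B_i|$.

For an element $z$, let $r(z)$ be the number of maximal runs of consecutive indices $i$ with $z\in B_i$. Define the *waste* by

$$
w(z)=r(z)-\mathbf 1_{z\in\Omega}\ge0,\qquad X=\sum_zw(z).
$$

Counting runs by their first index gives

$$
\sum_{i=1}^{T-1}\nu_i=|\Omega|-|B_1|+X. \tag{2}
$$

If $\ell$ is the affine function extending a piece of $g$ that contains $L/(T-1)$, then $(T-1)g(L/(T-1))=\sum_i\ell(d_i)$. Both trade-off constraints below therefore follow from

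$$
\sum_{i=1}^{T-1}\ell(d_i)\ge|\Omega|-|B_1|\quad\text{for every affine }\ell\text{ extending a piece of }g. \tag{3}
$$

If $\ell$ also extends a piece of $f$, then $\ell\ge f$ by concavity, and (3) follows from Lemma 1 and $X\ge0$. This is the argument of [9]. The remaining pieces need a lower bound on $X$.

In the C-CPPG there are two elements per unit area. There we read (3), and the remark after it, with $2g_C$ and $2f_C$ in place of $g$ and $f$.

## 4. Analysis of the C-CPPG

### 4.1 Trade-off constraint for the C-CPPG

**Theorem 1 (Trade-off constraint for the C-CPPG).** Every covering path with $T>1$ satisfies

$$
(T-1)\,g_C\Big(\frac L{T-1}\Big)\ge mn-2k^2.
$$

*Proof of Theorem 1.* Since $|\Omega|\ge2mn$ and $|B_1|=4k^2$, it suffices to prove (3). The pieces still to be treated are the intervals $[\delta-1,\delta+1]$, where $\delta<2k$ is odd and $\delta\ne k$. On such a piece, $2g_C$ equals

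$$
\ell(d)=4kd-d^2+(d-\delta)^2-1 .
$$

Call a step *odd* if its length is odd and less than $2k$, and let $J$ be the number of odd steps. Put $\sigma_i=\ell(d_i)-\nu_i+\mathbf 1_{\text{step }i\text{ is odd}}$. By Lemma 1, a step with $d\le2k$ has

$$
\sigma=(2k-d)(d-h)+(d-\delta)^2-\mathbf 1_{d\text{ even}}\ge0. \tag{4}
$$

Longer steps have $\sigma\ge0$ because $\ell$ is increasing. By (2), we must show that $X+\sum_i\sigma_i\ge J$.

*Step 1: counting at one face.* Fix a face $c$ and move the origin to its center. Its four edge midpoints are $(\pm\frac12,\pm\frac12)$. The *trace* of a stop is the subset of these that it covers. No square has a corner at a face center. Hence a trace is empty, full, or one of four halves: upper, lower, left or right. For example, the trace is the right half exactly when the stop is at $(k,v)$ with $|v|\le k-1$.

Say that a step *turns at $c$* if its two traces are adjacent halves. Both coordinates of such a step are odd and less than $2k$ in absolute value, so the step is odd. Conversely, the boundaries of the two squares of an odd step cross at exactly two points. These are face centers, and the step turns at exactly these two faces.

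Let $t(c)$ be the number of steps turning at $c$, and let $w(c)$ be the total waste on its four edges. Every edge borders two faces, so

$$
\sum_ct(c)=2J,\qquad\sum_cw(c)=2X. \tag{5}
$$

The first nonempty trace starts two or four runs on the edges of $c$. Each step turning at $c$ starts one run, and every other step starts zero, two or four. A face outside $D$ has at most one edge in $D$, so it satisfies $w(c)\ge t(c)$. A face inside $D$ satisfies $w(c)\ge t(c)-2$. Call $c$ *bad* if $w(c)<t(c)$. Then (5) gives

$$
X\ge J-\#\{\text{bad faces}\}.
$$

*Step 2: charging the bad faces.* At a bad face, the first nonempty trace is a half, and only turning steps start further runs. So the nonempty traces are consecutive, all are halves, and each is equal or adjacent to the one before.

These halves cover all four midpoints, so two of them are opposite. Choose an opposite pair that is closest along the path. Up to symmetry, the traces from one to the other read

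$$
\text{upper},\ \text{right},\dots,\text{right},\ \text{lower},
$$

with at least one "right".

Suppose "right" occurs at least twice. Charge $c$ to a step between two such stops. This step has $h=0$ and even length $2\le d\le2k-2$. The boundaries of its two squares share two segments of length $2k-d$, which contain $2k-d$ face centers in total. So the step is charged at most $2k-d$ times, and (4) gives $\sigma\ge2k-d$.

Suppose "right" occurs once. Then two steps turning at $c$ together change $v$ by $2k$. Since $\delta\ne k$, one of them is not a straight step of length $\delta$. Charge $c$ to that step. It is charged at most twice, and (4) gives $\sigma\ge2$.

Hence there are at most $\sum_i\sigma_i$ bad faces, as required. ∎

### 4.2 Near-optimal paths for the C-CPPG

The proof fails for $\delta=k$, because a right-angle turn between two straight steps of length $k$ need not cause waste. This suggests a path that turns at every stop. We describe the constructions in the original coordinates $(x,y)$.

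**Definition 3 (Type-$d$ pattern).** Integer vectors $\xi,\lambda,\lambda'$ define a pattern of *chains* indexed by $j\in\mathbb Z$. Chain $j$ visits

$$
\dots,\quad j\lambda'+i\lambda,\quad j\lambda'+i\lambda+\xi,\quad j\lambda'+(i+1)\lambda,\quad\dots
$$

For $d\in\mathcal B_C$ we use the following vectors.

| Type | $\xi$ | $\lambda$ | $\lambda'$ |
|---|---|---|---|
| $d$ even (up-and-down [9]) | $(0,d)$ | $(0,2d)$ | $(2k-\frac d2,\frac d2)$ |
| $d=k$ odd (staircase) | $(k,0)$ | $(k,k)$ | $(2k,-k)$ |

Each pattern has two properties.

- (P1) The steps $\xi$ and $\lambda-\xi$ have nonnegative coordinates. Their lengths have mean $d$ and differ by at most 1.
- (P2) $|\det(\lambda,\lambda')|=2g(d)$, and all three vectors have length $O(k)$.

**Proposition 1 (Feasibility).** Each pattern in Definition 3 covers the plane.

*Proof of Proposition 1.* For even $d$, the distances from a real number $y$ to $d\mathbb Z$ and to $\frac d2+d\mathbb Z$ add up to $\frac d2$. So for a point between two adjacent chains, the distances to the nearest stop of each chain add up to $2k$. One of them is at most $k$.

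For the staircase, use rotated coordinates. Chain $j$ has stops spaced $2k$ apart on each of the lines $v=3kj$ and $v=3kj+k$. It therefore covers the strip $3kj-k\le v\le3kj+2k$, and these strips fill the plane. ∎

**Proposition 2 (Cost of a type-$d$ path).** Let $m\ge k$, and let $R$ be an axis-parallel rectangle with integer corners, sides at most $m$, and area $|R|$. Suppose a pattern satisfies (P1) and (P2) and covers the plane (respectively $\mathbb Z^2$). Then $R$ (respectively $R\cap\mathbb Z^2$) has a covering path with stops in $R$ and

$$
T\le\frac{|R|+O(km)}{g(d)},\qquad L\le d\cdot\frac{|R|+O(km)}{g(d)}.
$$

*Proof of Proposition 2.* Enlarge $R$ by $k$ on every side to get $R^+$, and keep the stops in $R^+$. They cover the required set. The pattern consists of two translates of a lattice whose fundamental parallelogram has area $2g(d)$ and diameter $O(k)$. This gives the bound on $T$.

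By (P1), the kept stops of a chain are consecutive, and a piece with $t$ stops has length at most $dt$. The chains stay within $O(k)$ of parallel lines whose spacing is at least $g(d)/d\ge k$. So there are $O(m/k)$ pieces. Their endpoints lie within $O(k)$ of the boundary of $R^+$. Hence a closed tour of length $O(m)$ passes through all endpoints, where a one-stop piece is given two coincident endpoints.

As in [1], add this tour to the pieces, together with a second copy of every other edge of the tour. The resulting multigraph is connected and has even degrees. Shortcutting an Euler tour gives a path whose length exceeds the total length of the pieces by at most $O(m)$. By (1), this gives the bound on $L$.

Finally, project each stop coordinatewise onto $R$ and delete repeated stops. The projection fixes $R$ and increases no distance. ∎

**Theorem 2 (Tightness result for the C-CPPG).** Let $m\ge n\ge k$. For every real $d\in[\min\mathcal B_C,\max\mathcal B_C]$ there is a covering path, the *mixed path of type $d$*, with

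$$
T\le\frac{mn+O(km)}{g_C(d)},\qquad L\le d\cdot\frac{mn+O(km)}{g_C(d)}.
$$

*Proof of Theorem 2.* For $d\in\mathcal B$, apply Proposition 2 to $D$. Otherwise write $d=\tau d'+(1-\tau)d''$, where $d'<d''$ are consecutive in $\mathcal B$. Put $\gamma=\tau g(d')/g(d)$, so that $1-\gamma=(1-\tau)g(d'')/g(d)$.

Cut $D$ along $x=\lfloor\gamma n\rfloor$. Apply Proposition 2 with type $d'$ on the left and type $d''$ on the right. Join the two paths at cost $O(m)$ and delete repeated stops. The leading terms are as claimed, because

$$
\frac\gamma{g(d')}+\frac{1-\gamma}{g(d'')}=\frac1{g(d)},\qquad
\frac{\gamma d'}{g(d')}+\frac{(1-\gamma)d''}{g(d'')}=\frac d{g(d)}.
$$

The error terms are as claimed by (1) and the inequality $g(d'')\le2g(d')$, which follows from $d''\le2d'$ and concavity. ∎

### 4.3 Optimization problem for the C-CPPG

**Theorem 3.** There is an absolute constant $c_0$ such that the following hold whenever $\varepsilon\in(0,1)$ and $m\ge n\ge c_0k/\varepsilon$.

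(a) For every covering path with costs $(L,T)$, some mixed path has length at most $(1+\varepsilon)L$ and at most $(1+\varepsilon)T$ stops.

(b) For $\alpha,\beta\ge0$, the minimum of $\alpha L+\beta T$ is

$$
\big(mn+O(km)\big)\min_{d\in\mathcal B_C}\frac{\alpha d+\beta}{g_C(d)},
$$

and the path of a minimizing type $d$ is a $(1+\varepsilon)$-approximation.

*Proof of Theorem 3.* Put $M=mn-(2k^2+2k+1)$. For large $c_0$ we have $M>0$, so every covering path has $T>1$. Let $\bar d=L/(T-1)$. Theorem 1 gives $T\ge M/g(\bar d)$ and $L\ge\bar dM/g(\bar d)$.

Let $d$ be the point of $[\min\mathcal B,\max\mathcal B]$ nearest to $\bar d$. Below this interval $g$ is linear through the origin, and above it $g$ is constant. Hence

$$
T\ge M/g(d),\qquad L\ge dM/g(d).
$$

Theorem 2 matches both bounds within the factor $(mn+O(km))/M=1+O(k/n)$. This proves (a). Part (b) follows from the same bounds, because $(\alpha d+\beta)/g(d)$ is monotone on each piece of $g$. ∎

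**Corollary 1 (Minimum path length in the C-CPPG).** For $m\ge n\ge 2c_0k$, the minimum path length is $\frac23mn+O(m)$ if $k=1$, and $\frac{mn}{2k-1}+O(m)$ if $k\ge2$.

*Proof.* Take $\alpha=1$ and $\beta=0$. The ratio $d/g_C(d)$ is smallest at $d=\min\mathcal B_C$. ∎

In [9] the leading term is only placed between $mn/(2k-\frac12)$ and $mn/(2k-1)$. The lower value is thus correct for $k=1$, where the staircase is a third shorter than the up-and-down path. The upper value is correct for every other $k$.

## 5. Analysis of the D-CPPG

### 5.1 Trade-off constraint for the D-CPPG

**Theorem 4 (Trade-off constraint for the D-CPPG).** Every covering path with $T>1$ satisfies

$$
(T-1)\,g_D\Big(\frac L{T-1}\Big)\ge(m+1)(n+1)-(2k^2+2k+1).
$$

The proof is in the Appendix. Its idea is that a straight step of odd length leaves a notch of two uncovered vertices on each side. Filling a notch forces either waste or an inefficient step nearby.

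### 5.2 Near-optimal paths for the D-CPPG

**Definition 4 (Type-$d$ discrete pattern).** For $d\in\mathcal B_D$, form chains as in Definition 3 from the following vectors.

| Type | $\xi$ | $\lambda$ | $\lambda'$ |
|---|---|---|---|
| $d=1$ (up-and-down [9]) | $(0,1)$ | $(0,2)$ | $(K,0)$ |
| $d$ even (up-and-down [9]) | $(0,d)$ | $(0,2d)$ | $(K-\frac d2,\frac d2)$ |
| $d=k+\frac12$ (staircase) | $(k+1,0)$ | $(k+1,k)$ | $(K,-k-1)$ |
| $d=K$ (zigzag [9]) | $(k+1,k)$ | $(2k+2,2k)$ | $(k,-k-1)$ |

All four satisfy (P1) and (P2). For the staircase,

$$
|\det(\lambda,\lambda')|=3k^2+3k+1=f_D(k)+f_D(k+1)=2g_D(k+\tfrac12).
$$

**Proposition 3 (Feasibility).** Each pattern in Definition 4 covers $\mathbb Z^2$.

*Proof of Proposition 3.* For $d=1$ and for even $d$, take a vertex between two adjacent chains. Its distances to the nearest stop of each are integers with sum $2k+1$, so one is at most $k$.

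For the other two types, let $\psi(x,y)=kx-(k+1)y$. The level sets of $\psi$ in $\mathbb Z^2$ are the cosets of $\mathbb Z\cdot(k+1,k)$. This generator has length greater than $2k$, so $\psi$ is injective on the $2k^2+2k+1$ vertices within distance $k$ of the origin. These vertices satisfy $|\psi|\le k^2+k$, so $\psi$ takes every integer value in that range on them. Hence the level set $\psi=t$ covers all vertices with $|\psi-t|\le k^2+k$.

The zigzag pattern consists of the levels divisible by $2k^2+2k+1$, so it covers $\mathbb Z^2$. The staircase consists of the levels congruent to $0$ or $k^2+k$ modulo $3k^2+3k+1$. Levels $0$ and $k^2+k$ cover all values in $[-k^2-k,\,2k^2+2k]$, which is a full period. ∎

**Theorem 5 (Tightness result for the D-CPPG).** Theorem 2 holds for the D-CPPG, with $g_D$ and $\mathcal B_D$ in place of $g_C$ and $\mathcal B_C$.

*Proof of Theorem 5.* By Proposition 3, Proposition 2 applies to every type in $\mathcal B_D$. The proof of Theorem 2 then applies unchanged. ∎

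### 5.3 Optimization problem for the D-CPPG

**Theorem 6.** Both parts of Theorem 3 hold for the D-CPPG, with $g_D$ and $\mathcal B_D$ in place of $g_C$ and $\mathcal B_C$.

*Proof of Theorem 6.* Repeat the proof of Theorem 3, using Theorems 4 and 5. ∎

For example, take $k=2$ and average spacing 3. The bound of [9] allows 11 vertices to be served per stop, and its constructions serve 10. The true asymptotic value is $g_D(3)=31/3$.

### 5.4 Summary of results

The table compares approximation ratios for $\alpha L+\beta T$ on large grids. In every case our path type is chosen by comparing at most $k+3$ numbers.

| Setting | Ratio stated in [9] | This paper |
|---|---|---|
| C-CPPG, $k=1$ | $3/2+\varepsilon$ | $1+\varepsilon$ |
| C-CPPG, $k=2$ | $7/6+\varepsilon$ | $1+\varepsilon$ |
| C-CPPG, $k\ge3$ | $9/8+\varepsilon$ | $1+\varepsilon$ |
| D-CPPG | $11/10+\varepsilon$ | $1+\varepsilon$ |

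## 6. Conclusion

For every coverage radius $\rho\ge1$, the Pareto frontier of the CPPG is the polyline through the points $(L,T)=\frac{mn}{g(d)}(d,1)$, $d\in\mathcal B$, up to a factor $1+O(k/n)$. Mixtures of up-and-down, zigzag and staircase paths attain it. We have not determined the boundary term, so the results do not give near-optimal paths when the width of the grid is comparable to $k$. That regime and the case of several vehicles are natural next questions.

## References

[1] E. M. Arkin, S. P. Fekete and J. S. B. Mitchell. Approximation algorithms for lawn mowing and milling. *Computational Geometry* 17:25–50, 2000.

[2] J. G. Carlsson and F. Jia. Continuous facility location with backbone network costs. *Transportation Science* 49(3):433–451, 2015.

[3] J. R. Current and D. A. Schilling. The covering salesman problem. *Transportation Science* 23(3):208–213, 1989.

[4] W. Fan. Asymptotic scaling of planar covering routes. arXiv:2612.20384, 2026.

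[5] E. Fata, S. L. Smith and S. Sundaram. Distributed dominating sets on grids. arXiv:1303.3564, 2013.

[6] S. P. Fekete, J. S. B. Mitchell and C. Schmidt. Minimum covering with travel cost. arXiv:1101.2360, 2011.

[7] M. Gendreau, G. Laporte and F. Semet. The covering tour problem. *Operations Research* 45(4):568–576, 1997.

[8] S. W. Golomb and L. R. Welch. Perfect codes in the Lee metric and the packing of polyominoes. *SIAM Journal on Applied Mathematics* 18(2):302–317, 1970.

[9] L. Zeng, S. Chopra and K. Smilowitz. The covering path problem on a grid. *Transportation Science* 53(6):1656–1672, 2019. Numbering follows arXiv:1709.07485.

[10] L. Zeng, K. Smilowitz and S. Chopra. Generalizing the covering path problem on a grid. arXiv:1904.12258, 2019.

## Appendix A. Proof of Theorem 4

We use rotated coordinates and identify each stop with its square. A *column* has fixed $u$ and a *row* has fixed $v$. The *neighbors* of a stop are its predecessor and successor on the path. A missing neighbor is treated as the empty set, and the missing step counts as not critical in the sense defined below.

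### A.1 Slack of a step

Consider the pieces of $g_D$ in $[0,2]$ and $[2k,\infty)$, and the piece joining $k+\frac12$ to the even member of $\{k,k+1\}$. These lie on pieces of $f_D$, so (3) holds for them.

One piece remains for each odd $\delta$ with $3\le\delta\le K-2$. Fix such a $\delta$, so that $k\ge2$. Put $s=K-\delta$, which is even and at least 2, and let

$$
\ell_0(d)=d\Big(K-\frac d2\Big)+\frac{(d-\delta)^2-1}2=sd+\frac{\delta^2-1}{2}.
$$

- If $\delta\notin\{k,k+1\}$, the piece joins $\delta-1$ to $\delta+1$, and $\ell=\ell_0$. Set $j=d-\delta$ and $\theta=\frac12$.
- If $\delta\in\{k,k+1\}$, let $\eta=K-2\delta=\pm1$ and $j=\eta(d-\delta)$. The piece joins $\delta-\eta$ to $k+\frac12$, and $\ell=\ell_0+(1+j)/3$. Set $\theta=\frac13$.

In particular, $\theta=\frac13$ when $k=2$. For integers $1\le d\le K$, the values of $(\ell(d)-f_D(d))/\theta$ are as follows.

| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | all others |
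|---|---|---|---|---|---|---|
| $\theta=1/2$ | 2 | 0 | −2 | 0 | 2 | at least 8 |
| $\theta=1/3$ | 2 | 0 | −2 | 2 | 6 | at least 8 |

By Lemma 1, the *slack* $\sigma=\ell(d)-\nu$ of a step is

$$
\sigma=\ell(d)-f_D(d)+\tfrac12(K-d)_+(d-h). \tag{6}
$$

There are three kinds of steps.

- A *critical* step is straight and has length $\delta$. Its slack is $-2\theta$.
- A *free* step is straight and has length in $\{\delta-1,\delta+1\}\setminus\{s\}$. Its slack is 0.
- Every other step is *costly*. Its slack is at least $2\theta$.

For straight steps with $d\le K$, these claims are read from the table. If a step with $d<K$ is not straight, the last term of (6) is at least 1, and at least 2 when $d=\delta$. If $d\ge K$, then $\sigma\ge\ell(K)-f_D(K)\ge2\theta$ because $\ell$ is increasing.

A *unit step* has length 1, and it is always costly. We will also use the following bound:

$$
\text{if }s=2\text{ or }\delta=k+1,\text{ then a unit step has }\sigma\ge6\theta. \tag{7}
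$$

Indeed, either $\delta\ge5$ and $|j|\ge4$, or else $\delta=3$, $k=2$ and $j=2$.

By (2), inequality (3) is equivalent to

$$
X+\sum_{\text{costly steps}}\sigma\ \ge\ 2\theta\cdot\#\{\text{critical steps}\}. \tag{8}
$$

### A.2 Budgets and shares

Let $z$ be a vertex in a stop $F$. Count the directions along the path (0, 1 or 2) in which both of the following hold:

- the neighbor of $F$ in that direction does not contain $z$;
- either $z\notin D$, or some stop farther in that direction contains $z$.

Let $\mu_F(z)$ be half this count. Summed over $F$, each direction is counted $r(z)-1$ times if $z\in D$ and $r(z)$ times otherwise. Hence $\sum_F\mu_F(z)=w(z)$.

Call $z$ *repeated at $F$* if $\mu_F(z)>0$. A vertex $z\in F$ is repeated at $F$ in each of two situations.

- (R1) It lies in another square, but in no neighbor of $F$.
- (R2) It lies outside a neighbor $F'$ of $F$, but in a stop beyond $F'$.

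The *budget* of $F$ is $\sum_z\mu_F(z)$ plus half the slack of each costly step at $F$. The budgets add up to the left side of (8).

We divide the weights $\mu_F$ between the critical steps at $F$. Let $FF'$ be critical, let $F''$ be the other neighbor of $F$, and let $z\in F\setminus F'$. The *share* of $z$ at $F$ for the step $FF'$ is $\mu_F(z)/2$ if $FF''$ is also critical and $z\notin F''$. Otherwise it is $\mu_F(z)$.

The shares of $z$ at $F$ add up to at most $\mu_F(z)$. A share of a repeated vertex is at least $\frac14$. It is at least $\frac12$ if $FF''$ is not critical, or if $z\notin D$.

### A.3 Notches

The line through the two stops of a critical step is its *axis*. We give the step two *notches*, one for each side of the axis. To prove (8), we draw an average of $\theta$ per notch from the budgets.

Given a notch, apply a symmetry of the grid and move the origin to a face center, so that the two squares are

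$$
E=[1,K]\times[1-\delta,s],\qquad N=[1-\delta,s]\times[1,K],
$$

and the side of the notch is $u+v<s+1$. We call this *standard position* and say that the notch is at the origin. Vertices are now the integer pairs with odd sum. Define

$$
p=(-1,0),\quad q=(0,-1),\quad c_N=(-1,1),\quad c_E=(1,-1).
$$

The vertices $p$ and $q$ lie outside $E\cup N$. The face centers $c_N$ and $c_E$ lie in $N\setminus E$ and $E\setminus N$ respectively. Let $N'$ and $E'$ be the other neighbors of $N$ and $E$.

We use two symmetries. Exchanging $u$ and $v$ fixes the notch and exchanges $E$ and $N$. Reflection in the axis fixes both squares, exchanges the two notches, and sends a displacement $(a,b)$ to $(-b,-a)$.

**Lemma 2.** Suppose that $c_N$ lies in a square other than $N$. If $\delta=k+1$, suppose also that $N'\ne N+(-\delta,-\delta)$. Then one of the following holds.

(a) The step $EN$ has shares of total at least $\frac12$, at $E$ or $N$, on vertices strictly on the side of the notch.

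(b) Statement (a) fails, $c_N\in N'$, and $NN'$ is costly.

If $NN'$ is a unit step, then (b) requires $s=2$. If $NN'$ is not a unit step, then (b) holds at $N$ for at most one notch of $EN$.

*Proof of Lemma 2.*

*Case 1: $c_N\notin N'$.* The vertices of the face with center $c_N$ are $p$ and those of

$$
Z=\{(0,1),(-2,1),(-1,2)\}\subset N\setminus E.
$$

A face center is never a corner of a square, so a square containing $c_N$ contains at least two vertices of $Z$. Conversely, a square containing two vertices of $Z$ contains $c_N$. Thus some square other than $N$ contains two vertices of $Z$, while $N'$ contains at most one.

If $NN'$ is not critical, (R1) gives a share of at least $\frac12$ at $N$.

If $NN'$ is critical, then $N'$ misses $Z$. To see this, note that $N+(\pm\delta,\delta)$ lies above row 3. The square $N+(-\delta,-\delta)$ has odd right column $s-\delta$, which must be at most $-3$ because $c_N\notin N'$. So (R1) gives two shares of at least $\frac14$. In both situations (a) holds.

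*Case 2: $c_N\in N'$.* Write $N'=N+(a,b)$. Then $b\le0$, $a\ge-s-1$, and $N'$ contains $[-1,s+a]\times[1+b,1]$. Therefore:

1. if $a\ge2-s$ and $b\le-2$, then $N'$ contains $(1,0)$ and $(2,-1)$;
2. if $a\ge1-s$ and $b\le-3$, then $N'$ contains $(1,0)$ and $(1,-2)$;
3. if $a\ge-1$, $b\le-1$ and $s\ge4$, then $N'$ contains $(1,0)$ and $(3,0)$.

In each item the two vertices lie in $E\setminus N$, strictly on the side of the notch. They are repeated at $E$ by (R2), so (a) holds.

Suppose $NN'$ is critical or free. Then $(a,b)=(\pm e,-e)$ with $e\ge2$. Item 1 applies if $a=e$, or if $a=-e$ and $e\le s-2$. This leaves $a=-e$ with $e\in\{s-1,s,s+1\}$.

- If $e=s-1$, then $e$ is odd, so $e=\delta\ge3$ and item 2 applies.
- A step of length $s$ is neither critical nor free.
- If $e=s+1$, then $e=\delta=k+1$, which the hypothesis excludes.

So $NN'$ is costly whenever (a) fails. If it is a unit step, then $(a,b)=(\pm1,-1)$, and item 3 applies unless $s=2$.

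Finally, suppose (b) holds at $N$ for both notches. Then $b\le0$, and $a\ge0$ by reflection. Item 1 fails for both notches, so $b\ge-1$ and $a\le1$. By parity $(a,b)=(1,-1)$, which is a unit step. ∎

To *apply Lemma 2 at $N$* means to draw $\theta$ for the notch. In case (a) it is drawn from the shares, and in case (b) from $N$'s half of the slack of $NN'$. By symmetry, the lemma can also be applied at $E$.

The configuration excluded from Lemma 2 needs separate treatment. When $\delta=k+1$, a quarter turn about the origin cyclically permutes the squares

$$
E=[1,K]\times[-k,k],\qquad N=[-k,k]\times[1,K],
$$
$$
W=[-K,-1]\times[-k,k],\qquad S=[-k,k]\times[-K,-1].
$$

Here $W=N+(-\delta,-\delta)$ and $S=E+(-\delta,-\delta)$. Each of $EN$, $NW$, $WS$, $SE$ that is a step of the path is critical and has a notch at the origin. A path cannot use all four. If it uses two or three consecutive ones, we say that their notches at the origin form a *group*. Thus the notch of $EN$ belongs to a group exactly when $\delta=k+1$ and either $N'=W$ or $E'=S$.

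### A.4 Payment rules

A notch that belongs to no group receives $\theta$ by the first of Rules 1–3 that applies.

**Rule 1: $p$ or $q$ lies outside $D$.** The set $D$ is a rectangle in the coordinates $(u+v,u-v)$, and it contains the two stops, which have $u-v=\pm\delta$. Since $p$ and $q$ have $|u-v|=1$, the whole line $u+v=-1$ must miss $D$. So $(-2,1)\notin D$, and we draw $\theta$ from its share at $N$.

**Rule 2: a square other than $E$ and $N$ contains $c_N$ or $c_E$.** Apply Lemma 2 once, at the corresponding stop.

**Rule 3: all remaining cases.** A square containing $p$ misses $c_N$, so its top row is 0. It also misses $c_E$, so by parity its right column is $-1$. The same reasoning applies to $q$. Hence the only squares containing $p$ and $q$ are, respectively,

$$
P=[-K,-1]\times[1-K,0],\qquad Q=[1-K,0]\times[-K,-1].
$$

These two stops are at distance 1. Draw $\theta/2$ from each. We call this a *corner charge*, made at the corner $p$ of $P$ and at the corner $q$ of $Q$.

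The last two rules concern groups, so $\delta=k+1$ and $\theta=\frac13$.

**Rule 4: a group of three notches.** Let its stops be $E,N,W,S$ in order. The vertices $(1,-2)$ and $(2,-1)$ lie in $E\cap S$ and outside $N\cup W$. By (R2) they are repeated at both $E$ and $S$. They lie strictly on the side of the origin for both $EN$ and $WS$. The notches of these two steps each draw $\frac12$ from these shares, for a total of $3\theta$.

**Rule 5: a group of two notches.** Let its stops be $E,N,W$, and let $W'$ be the other neighbor of $W$. Then $E'\neq S$ and $W'\ne S$. We must draw $2\theta=\frac23$.

Since $D$ contains the three stops, it contains all points with $|u+v|\le k+1$ and $|u-v|\le k+1$. In particular $q\in D$. A square containing $q$ is none of $E,N,W$, and it contains $c_E$ or $c_W=(-1,-1)$. By symmetry, assume that $c_W$ lies in a square other than $W$. Then the hypotheses of Lemma 2 hold at $W$ for the notch of $NW$.

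*(i) A square other than $E$ contains $c_E$.* Apply Lemma 2 at $E$ for the notch of $EN$, and at $W$ for the notch of $NW$.

*(ii) Case (i) fails, and a square other than $N$ contains $(0,1)$.* By (R1), the vertex $(0,1)$ gives each of $EN$ and $NW$ a share of at least $\frac14$ at $N$. The notch of $EN$ draws $\frac14$ from its share. The notch of $NW$ draws the remaining $\frac5{12}$ by Lemma 2 at $W$. In case (a) of the lemma, the shares it provides suffice. In case (b), the notch draws $\theta$ from the slack and $\frac1{12}$ from its own share of $(0,1)$.

*(iii) Cases (i) and (ii) fail.* A square containing $q$ then has right column 0 and top row $-1$, so it is $Q=[1-K,0]\times[-K,-1]$. The four vertices

$$
Y=\{(-1,-2),\ (-2,-1),\ (-3,-2),\ (-4,-1)\}
$$

lie in $(Q\cap W)\setminus N$. They lie on the axis of $NW$ or on the side of this notch. Those outside $W'$ are repeated at $W$ by (R1). The notch of $NW$ draws all of $2\theta$ from $W$, as follows.

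If $WW'$ is critical, then $W'=W+(-\delta,\pm\delta)$ has right column at most $-4$. So three shares of at least $\frac14$ are available. If $WW'$ is not critical and $W'$ misses two vertices of $Y$, then two shares of at least $\frac12$ are available.

Otherwise $W'$ contains at least three vertices of $Y$. It then meets row $-1$, and its right column is at least $-2$. That column is at most 0 because $c_E\notin W'$. So $W'=W+(a,b)$ with $|a|\le1$, and the step $WW'$ has length $d<K$. By (6) and (7), its slack satisfies

$$
\begin{aligned}
\sigma&\ge\tfrac12(K-d)d\ge k\ge6\theta &&\text{if }a=0,\\
\sigma&\ge\tfrac12(K-d)(d-1)-\tfrac23\ge K-3-\tfrac23\ge4\theta &&\text{if }a=\pm1,\ d\ge3,\\
\sigma&\ge6\theta &&\text{if }d=1.
\end{aligned}
$$

We use $W$'s half of this slack.

- If $a=0$, draw $2\theta$ from it. At least $\theta$ remains.
- If $a=-1$, draw $\frac12$ from the share of $(-1,-2)\notin W'$ and $\frac16$ from the slack. At least $\theta$ remains, and at least $2\theta$ remains if $WW'$ is a unit step.
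- If $a=1$, then $q\in W'$, so $W'=Q$ and $d=\delta\ge3$. Draw $2\theta$ from the slack. The other notch of $NW$ cannot use Lemma 2(b) at $W$. That would require $W'$ to contain a face center in the top row of $W$, whereas the top row of $Q$ is $-1$.

For a given step $NW$, at most one notch uses case (iii) at $W$, because its group is determined by the middle stop $N$.

### A.5 No budget is exceeded

Call a stop *crowded* if some stop at distance 1 from it is not one of its neighbors.

**Stops that are not crowded.** Each notch draws only on shares of its own step. These shares lie strictly on its own side, except that Rule 5(iii) may use a vertex on the axis. At most one notch of the step does this at a given stop. So no share is overdrawn.

Now let $F$ be a stop that is not crowded. If $F$ is one of the two stops $P,Q$ in Rule 3, then $PQ$ is a unit step. We take the corner charge from $F$'s half of the slack of that step. A unit step $PQ$ arises in Rule 3 for at most two notches, one on each side of it. So these charges total at most $\theta$ per unit step at $F$.

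Apart from corner charges, $F$'s half of the slack of a costly step is used only by the notches of the other step at $F$. There are three possibilities.

- Rule 5(iii) draws on it. We showed above that enough remains for the other notch and for any corner charges.
- Rule 5(iii) does not draw on it, and the step is not a unit step. By Lemma 2, at most $\theta$ is drawn.
- Rule 5(iii) does not draw on it, and the step is a unit step. If $s\ge4$, only corner charges occur, and at most $\theta$ is drawn. If $s=2$, at most $3\theta$ is drawn, which (7) allows.

So $F$ stays within its budget.

**Crowded stops.** We first show that any stop receives at most two corner charges.

In the notation of Rule 3, a second charge at the corner $p$ of $P$ would have to come from the translate of $EN$ by $(-1,1)$. But $E+(-1,1)$ contains $q$, which lies only in $Q$. So each corner is charged at most once.

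Next, a charged corner lies in no other square. Also, the stop at distance 1 involved in the charge covers a corner on the other diagonal of the square. So if corners on both diagonals are charged, only one on each is charged. In all cases at most two corners are charged, and the corner charges on a stop total at most $\theta$.

All other draws on a stop $F$ are made by notches of its own critical steps. A notch in a group draws at most $2\theta$, and any other notch draws at most $\theta$. This gives two bounds.

- If both steps at $F$ are critical, the total drawn from $F$ is at most $9\theta=3$ when $\delta=k+1$, and at most $5\theta<3$ otherwise.
- If at most one step at $F$ is critical, then at most one of its notches is in a group, since $F$ cannot be an interior stop of a group. The total drawn is at most $2\theta+\theta+\theta=4\theta$.

Let $F$ be crowded, and let $G$ be a stop at distance 1 that is not a neighbor. Let $F'$ be the neighbor of $F$ in the direction of $G$ along the path. The integer pairs in $F\cap G$ form a $2k\times2k$ array, with $k$ vertices in each row and each column. By (R2), each of these $2k^2$ vertices that lies outside $F'$ contributes at least $\frac12$ to the budget of $F$.

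- If $FF'$ is critical, then $F\cap F'$ has $s^2/2\le2(k-1)^2$ vertices. The budget is at least $2k-1\ge3$, which covers both bounds above.
- If $FF'$ is free, then $F\cap F'$ has at most $2k^2-2k+1$ vertices. The budget is at least $k-\frac12\ge4\theta$.
- If $FF'$ is costly, note that by parity $F$ and $G$ are the only squares containing the whole array. So $F'$ misses a full row or column of it. The budget is at least $\frac k2+\theta\ge4\theta$.

The last two inequalities use $\theta=\frac13$ for $k=2$ and $\theta\le\frac12$ for $k\ge3$.

Thus every stop stays within its budget, and the rules draw a total of $2\theta$ times the number of critical steps. This proves (8), and hence (3). Since $|\Omega|=(m+1)(n+1)$ and $|B_1|=2k^2+2k+1$, Theorem 4 follows. ∎
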